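# A curse of dimensionality for dual methods over time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a time-varying network of $n$ agents, distributed averaging makes inverse-polynomial progress in every period whose links jointly connect the agents, however long the period lasts. The same is known for scalar resource allocation. We determine what happens in dimension $p$. On quadratic objectives with condition number $\kappa$, dual decomposition halves its error within $(n\kappa)^{O(p)}$ periods. On general smooth and strongly convex objectives it does so within $n^{O(\kappa)}$ periods. The exponential dependence on the dimension is necessary: for all sufficiently large $p\le\sqrt n$, some quadratic problems on a star with $\kappa=\mathrm{poly}(n)$ require $n^{\Omega(p)}$ periods. Consequently, on $B$-connected networks the method admits no bound of $B^{\beta}\,\mathrm{poly}(n,\kappa,p)$ rounds with $\beta<2$. The lower bound on periods extends to PANDA, to DIGing, and to every conservative protocol that equilibrates on fixed graphs.

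## I. Introduction

Agents that estimate a parameter or share resources over wireless links rarely see a connected network at any one instant. The usual guarantee is that the links appearing during an interval of time form a connected graph when taken together. We call such an interval a *period*. The agents may not know how long the periods are. This paper asks how many periods they need to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),\tag{1}$$

where the smooth and strongly convex function $f_i$ belongs to agent $i$.

For averaging, the answer is classical. If the mixing matrices are doubly stochastic with positive diagonal and nonzero entries at least $\eta$, each period multiplies the variance by at most $1-\eta/(2n^2)$, whatever its length [2]. The counterpart of averaging for (1) is dual decomposition, which is also the center-free method for resource allocation [3], [4]. For $p=1$, Doan and Olshevsky [5] proved that a pruned version of it needs $O(\kappa n^2)$ periods. Both proofs order the agents on the real line and use a maximum principle.

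For $p>1$ that argument is unavailable. The estimates of Lakshmanan and de Farias [6] and Wu and Lu [7] guarantee progress proportional to $1/B$ in a period of length $B$, so their round counts are quadratic in $B$. The analysis of DIGing [8] uses a step-size that shrinks with $B$. Maros and Jaldén [1] observed that, on a disconnected graph, dual decomposition works on the separate problems of the components instead of on (1). They designed PANDA in response. Optimal accelerated methods came later [9], [10]. They cost $B\,\mathrm{poly}(n,\kappa)$ rounds if $B$ is known and communication is grouped into blocks of that length. Length-independent estimates exist for exact equalization of quadratic objectives [11] and for unrestricted products of projections [12], with constants that grow at least exponentially in the number of agents or subspaces. These results leave open whether vector problems are harder than averaging or only harder to analyze.

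We show that they are harder, and by how much. When $\kappa$ is a suitable fixed power of $n$ and $p\le\sqrt n$ is large, the worst-case number of periods for dual decomposition on quadratics is

$$n^{\Theta(p)}.$$

To our knowledge, our upper bounds are the first for $p>1$ that are independent of the period length and polynomial in $n$ for fixed $p$ or fixed $\kappa$. Our lower bound excludes any bound of this kind that is jointly polynomial in $n$, $\kappa$ and $p$. It confirms the concern raised in [1], and it applies to PANDA as well.

Two ideas from other areas influenced the lower bound. Products of projections can move a vector a long way with little loss of norm [13], [14], although those constructions impose neither a network structure nor a bound on the conditioning. Removing a defect by successively finer corrections goes back to Nash [15].

Section II explains the mechanism and states the results. Section III proves the upper bounds and Section IV the lower bounds. Section V draws consequences for existing guarantees, and Section VI concludes.

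## II. Algorithm

### A. Intuition

Let $\mathcal G(k)=(\mathcal V,\mathcal E(k))$ be the undirected graph of round $k$, and let $W(k)$ be its mixing matrix. Write

$$f(\mathbf x)=\sum_i f_i(x_i),\qquad \mathcal L(k)=(I-W(k))\otimes I_p .$$

The dual of (1) is to minimize the conjugate $f^*$ over $\mathcal Y=\{\mathbf y:\sum_i y_i=0\}$. Starting from $\mathbf y(0)=0$, dual decomposition iterates

$$\mathbf x(k)=\nabla f^*(\mathbf y(k)),\qquad \mathbf y(k+1)=\mathbf y(k)-c\,\mathcal L(k)\mathbf x(k).\tag{2}$$

Consider the quadratic objectives

$$f_i(x)=\tfrac12(x-b_i)^TH_i(x-b_i).\tag{3}$$

Put $\mathbf H=\mathrm{diag}(H_i)$, $H_S=\sum_{i\in S}H_i$ and $\|x\|_A^2=x^TAx$. Think of $x_i$ as a position and of $H_i$ as a mass. An isolated group $S$ conserves $\sum_{i\in S}H_ix_i$. If it stays connected, all its members approach

$$H_S^{-1}\sum_{i\in S}H_ix_i.\tag{4}$$

Let $P_S$ be the map that replaces each $x_i$, $i\in S$, by (4) and leaves the other entries unchanged. It is an orthogonal projection for $\|\cdot\|_{\mathbf H}$. The dual objective decreases appreciably only when a link joins two distant agents.

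When $p=1$, (4) is a convex combination. A gap between two groups can then be crossed only by a long link, so every period makes progress. With matrix masses, (4) can lie outside the convex hull. A tightly packed group can travel by rearranging its members, and so connect two distant agents using only short links. We will show that such a group can be driven by a much tighter one, and so on recursively, at the price of a constant number of new coordinates per level. Conversely, the growth of $\det H_S$ limits how far this can go.

### B. Convergence Statement

**Assumption 1 (Mixing matrices).** Each $W(k)$ is nonnegative and doubly stochastic, and need not be symmetric. For $i\ne j$, we have $w_{ij}(k)=0$ if $\{i,j\}\notin\mathcal E(k)$, and $w_{ij}(k)+w_{ji}(k)\ge\eta$ otherwise. Here $\eta\in(0,1]$.

**Assumption 2 (Objectives).** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

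Thus $f^*$ is $1/L$-strongly convex and $1/\mu$-smooth. Let $\mathbf x^\star$ consist of $n$ copies of the solution of (1). The dual gap $D(\mathbf y)=f^*(\mathbf y)-\min_{\mathcal Y}f^*$ satisfies $D(\mathbf y(k))\ge\frac\mu2\|\mathbf x(k)-\mathbf x^\star\|^2$.

**Theorem 1 (Progress in every period).** *Let Assumptions 1 and 2 hold, and let $0<c\le\mu/2$. If rounds $k_0,\dots,k_0+B-1$ form a period, then (2) satisfies*

$$D(\mathbf y(k_0+B))\le\Big(1-\frac{c\eta}{2L\,\Gamma}\Big)D(\mathbf y(k_0))$$

*with each of the following choices:*

1. *$\Gamma=4n^3B$;*
2. *$\Gamma=n^{2\kappa+5}$;*
3. *$\Gamma=(n\kappa)^{3p+1}$, provided that the objectives are quadratic.*

The first choice is essentially the estimate of [6], [7] and is included for comparison. The other two do not involve $B$.

For the lower bounds we use the Laplacian weights

$$W(k)=I-\tfrac1n\mathrm{Lap}(\mathcal G(k)),\tag{5}$$

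which satisfy Assumption 1 with $\eta=1/n$.

**Theorem 2 (Curse of dimensionality).** *For every $\varepsilon\in(0,\frac12)$ there is a constant $C$ with the following property. Let $C\le p\le\sqrt n$ and put*

$$E=n^{(1/2-\varepsilon)p}.$$

*There are objectives (3) with $\mu=1$ and $L\le n^C$, and a sequence of subgraphs of a star on the $n$ agents, such that:*

1. *the sequence contains every edge of the star and repeats every $B\le n^{(1/2+\varepsilon)p}$ rounds;*
2. *iteration (2), with weights (5) and $c=1/2$, has $\mathbf x(0)\ne\mathbf x^\star$ and, for some $\lambda\ge1-1/E$,*

$$\mathbf x(jB)-\mathbf x^\star=\lambda^j\big(\mathbf x(0)-\mathbf x^\star\big)\qquad\text{for all }j\ge0 .$$

The obstruction is not specific to (2). Consider any deterministic protocol in which agent $i$ holds an estimate $x_i(k)$ and a dual variable $y_i(k)$, with $\mathbf y(0)=0$. These may depend in any way on all the objectives and all past graphs. We call the protocol *settling* if it has two properties.

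- **(S1)** Each round conserves $\sum y_i$ over each connected component of that round's graph.
- **(S2)** If the graph sequence is eventually constant, then on each component of the final graph, all $x_i(k)$ and $\nabla f_i^*(y_i(k))$ tend to one common limit.

In resource allocation, (S1) says that resources move only along links. Property (S2) says that a group left alone eventually allocates its holdings optimally. Memory, messages and computation are unrestricted.

**Theorem 3 (Other methods).** *For the Hessians of Theorem 2 and a suitable $\mathbf b\neq\mathbf x^\star$, the following hold.*

*(a) For every settling protocol there is a sequence of subgraphs of the star, divided into periods at times $0=k_0<k_1<\cdots$, such that*

$$\|\mathbf x(k_j)-\mathbf x^\star\|_{\mathbf H}\ge\tfrac12(1-1/E)^j\,\|\mathbf b-\mathbf x^\star\|_{\mathbf H}\qquad\text{for all }j\ge1 .$$

*(b) With weights (5), run PANDA [1] from $\mathbf y(0)=0$ with any step-size $c\in(0,\mu)$, or DIGing [8] from $\mathbf x(0)=\mathbf b$ with any step-size $\alpha\in(0,\frac1{2L})$. There is a sequence of subgraphs of the star, containing every edge and repeating every $B$ rounds for some $B$, such that*

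$$\limsup_{k\to\infty}\|\mathbf x(k)-\mathbf x^\star\|^{B/k}\ge1-1/E .$$

## III. Proof of Theorem 1

### A. Proof structure

Define

$$\omega(k)=\sum_{i,j}w_{ij}(k)\|x_i(k)-x_j(k)\|^2,\qquad \theta^2=\frac1\eta\sum_{k=k_0}^{k_0+B-1}\omega(k).$$

Double stochasticity gives $\mathbf x(k)^T\mathcal L(k)\mathbf x(k)=\omega(k)/2$. Jensen's inequality gives $\|\mathcal L(k)\mathbf x(k)\|^2\le\omega(k)$. Since $f^*$ is $1/\mu$-smooth and $c\le\mu/2$, round $k$ decreases $D$ by at least $c\,\omega(k)/4$. Hence

$$D(\mathbf y(k_0))-D(\mathbf y(k_0+B))\ge c\eta\theta^2/4.\tag{6}$$

Smoothness also gives, throughout the period,

$$\|\mathbf x(k+1)-\mathbf x(k)\|\le\tfrac12\sqrt{\omega(k)}\le\theta/2.\tag{7}$$

Consensual vectors are orthogonal to $\mathcal Y$. Strong convexity of $f^*$ therefore gives $D(\mathbf y(k_0))\le\frac L2\sum_i\|x_i(k_0)-m\|^2$ for every $m\in\mathbb R^p$. Suppose that some $m$ satisfies

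$$\|x_i(k_0)-m\|\le\Lambda\theta\quad\text{for all }i.\tag{8}$$

Then (6) proves the theorem with $\Gamma=n\Lambda^2$.

The endpoints of an edge of round $k$ are within $\theta$ of each other at time $k$. By (7) and Cauchy–Schwarz, each agent stays within $\frac12\sqrt B\,\theta$ of its position at time $k_0$. Connectivity now gives (8) with $\Lambda=2n\sqrt B$, which proves the first choice. For the other two we induct over groups of agents.

### B. Bounding the radius of a cluster

Call two agents *close* at time $k$ if $\|x_i(k)-x_j(k)\|\le2\theta$. By (7), the endpoints of an edge of round $k$ are close at both times $k$ and $k+1$.

Let $S\subseteq\mathcal V$ be nonempty, and let $I=\{k_1,\dots,k_2\}\subseteq\{k_0,\dots,k_0+B\}$. We call $(S,I)$ a *cluster* if:

- **(C1)** no edge of a round $k$ with $k_1\le k<k_2$ joins $S$ to its complement;
- **(C2)** the pairs in $S$ that are close at some time in $I$ form a connected graph on $S$.

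By (C1), $\sum_{i\in S}y_i(k)$ is constant on $I$. The *center* of the cluster is the unique $m$ at which $\sum_{i\in S}\nabla f_i(m)$ equals this constant.

**Lemma 1 (Splitting).** *Let $(S,I)$ be a cluster with $|S|\ge2$, and let $k\in I$. There are an interval $I'\subseteq I$ containing $k$ and a partition $S=S_1\cup S_2$ such that $(S_1,I')$ and $(S_2,I')$ are clusters. Moreover, an agent of $S_1$ is close to an agent of $S_2$ at some time in $I'$.*

*Proof.* Take a minimal interval $I'\subseteq I$ containing $k$ on which (C2) holds for $S$. If $I'=\{k\}$, delete an edge from a spanning tree of close pairs. Condition (C1) is then vacuous for the two parts.

Otherwise, remove from $I'$ an endpoint other than $k$, obtaining $I''$. By minimality, the pairs that are close during $I''$ divide $S$ into at least two components. Every round between consecutive times of $I'$ begins or ends in $I''$, so none of its edges joins two of these components. Thus every union of components satisfies (C1) on $I'$.

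Extend a spanning forest of these components to a spanning tree of pairs that are close during $I'$. Deleting one of the added edges gives the partition. ∎

**Lemma 2 (Radius).** *Let $(S,I)$ be a cluster with center $m$. For all $i\in S$ and $k\in I$,*

$$\|x_i(k)-m\|+\theta\le\theta\,|S|^{\kappa+2}.\tag{9}$$

*For quadratic objectives, put $\theta'=\sqrt{nL}\,\theta$ and $J_S=\det(H_S/\mu)$. Then also*

$$\|x_i(k)-m\|_{H_S}+\theta'\le\theta'J_S^{3/2}.\tag{10}$$

*Proof.* We use induction on $|S|$. For a singleton, $x_i(k)=m$ and $J_S\ge1$. Otherwise apply Lemma 1 at time $k$. Label the parts so that $i\in S_1$, and let $m_1,m_2$ be their centers.

To prove (9), put $\gamma=\kappa+2$, $q_a=|S_a|/|S|$ and $\Sigma=q_1^\gamma+q_2^\gamma$. The close pair and the induction hypothesis give

$$\|m_1-m_2\|\le\theta|S|^\gamma\Sigma .$$

With $f_S=\sum_{j\in S}f_j$, the definition of the centers gives

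$$\nabla f_S(m)-\nabla f_S(m_1)=\nabla f_{S_2}(m_2)-\nabla f_{S_2}(m_1).$$

Hence $\|m-m_1\|\le\kappa q_2\|m_1-m_2\|$. By symmetry, $\|m-m_2\|\le\kappa q_1\|m_1-m_2\|$. By the triangle inequality it suffices to show that

$$q_1^\gamma+\min\{\kappa q_2,\ 1+\kappa q_1\}\,\Sigma\le1.\tag{11}$$

Let $t=\min\{q_1,q_2\}$. We have $\Sigma\le(1-t)^{\kappa+1}$, and so $(1+\kappa t)\Sigma\le1-t$. If $t=q_2$, the left side of (11) is at most $(1+\kappa t)\Sigma$. If $t=q_1$, it is at most $t+(1+\kappa t)\Sigma$. This proves (9).

To prove (10), put $A_a=H_S^{-1/2}H_{S_a}H_S^{-1/2}$, and now let $q_a=\det A_a=J_{S_a}/J_S$. Since $A_1+A_2=I$, all eigenvalues of $A_a$ lie in $(0,1)$, and so $A_a\succeq q_aI$. It follows that

$$q_1+q_2\le1,\qquad \|A_2\|\le1-q_1,\qquad \|\cdot\|_{H_S}\le q_a^{-1/2}\|\cdot\|_{H_{S_a}}.$$

Write $R=\theta'J_S^{3/2}$. For $j\in S_a$ and $k'\in I'$, the induction hypothesis gives

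$$\|x_j(k')-m_a\|_{H_S}+\theta'\le q_a^{-1/2}\theta'J_{S_a}^{3/2}=q_aR.\tag{12}$$

The close pair is within $2\theta'$ in this norm, so $\|m_1-m_2\|_{H_S}\le R$. Since $m-m_1=H_S^{-1}H_{S_2}(m_2-m_1)$, we obtain $\|m-m_1\|_{H_S}\le(1-q_1)R$. Adding (12) for agent $i$ at time $k$ proves (10). ∎

The pair $(\mathcal V,\{k_0,\dots,k_0+B\})$ is a cluster. Thus (9) gives (8) with $\Lambda=n^{\kappa+2}$. Since $H_{\mathcal V}\succeq n\mu I$ and $J_{\mathcal V}\le(n\kappa)^p$, inequality (10) gives (8) with $\Lambda^2=\kappa(n\kappa)^{3p}$. Theorem 1 follows. ∎

## IV. Proof of Theorems 2 and 3

We first define approximate trajectories, called plans, and show that an accurate plan yields a slowly contracting product of projections. We then show how to make any plan much more accurate by adding a few coordinates. Iterating that step proves the theorems.

### A. Proof structure

One agent is the *hub* of the star, with Hessian $M\succeq I$. The others are *leaves*, with Hessians $H_i\succeq I$. Sums over $i$ in the following definitions run over the leaves.

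A *plan* with $T$ moves consists of leaf positions $x_i(t)$, an auxiliary point $h(t)$ called the *cursor*, and possibly empty sets $S_1,\dots,S_T$ of leaves. In move $t$, the leaves of $S_t$ travel with the cursor:

$$x_i(t-1)=h(t-1),\qquad x_i(t)=h(t)\qquad(i\in S_t).$$

All other leaves stay where they are. Moves of length zero are allowed. Every leaf must belong to some $S_t$.

The *imbalance* and the *energy* of a configuration are

$$g=Mh+\sum_iH_ix_i,\qquad V=\frac12\sum_i\|x_i-h\|_{H_i}^2-\frac12h^T\Big(M+\sum_iH_i\Big)h.\tag{13}$$

For one move, let $\Delta$ denote an increment, and let a bar denote the mean of the two endpoint values. We can rewrite the energy as $V=\frac12\|h\|_M^2+\frac12\sum_i\|x_i\|_{H_i}^2-h^Tg$. The first two terms together change by $\bar h^T\Delta g$. Therefore

$$\Delta V=-\bar g^T\Delta h.\tag{14}$$

A plan has *defect* $a$ if, for all $t$,

$$\|h(t)-h(t-1)\|\le a,\qquad\|g(t)\|\le a,\qquad|V(t)-V(0)|\le a^2.$$

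Write $P_t=P_{S_t\cup\{\mathrm{hub}\}}$. These projections preserve the subspace

$$\mathcal X=\Big\{\mathbf x:\ Mx_{\rm hub}+\sum_iH_ix_i=0\Big\}.$$

**Lemma 3 (From plans to projections).** *Suppose that a plan has $T$ moves and defect $a$, and that two leaves start at unit vectors. Then*

$$\Psi=P_1\cdots P_TP_T\cdots P_1$$

*has an eigenvector in $\mathcal X$ with eigenvalue at least $1-2Ta^2$.*

*Proof.* All norms in this proof are $\mathbf H$-norms. Complete the leaf positions to a vector $\mathbf x(t)\in\mathcal X$ by setting $x_{\rm hub}(t)=h(t)-M^{-1}g(t)$.

The vectors $\mathbf x(t-1)$ and $\mathbf x(t)$ lie in $\mathcal X$ and agree outside $S_t\cup\{\mathrm{hub}\}$. Hence $P_t\mathbf x(t-1)=P_t\mathbf x(t)$. Both are within $a$ of the range of $P_t$, as is seen by moving the hub to the cursor.

Let $\tilde{\mathbf x}(t)=P_t\cdots P_1\mathbf x(0)$ and $\mathbf r(t)=\tilde{\mathbf x}(t)-\mathbf x(t)$. Then

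$$\mathbf r(t)=P_t\mathbf r(t-1)-(I-P_t)\mathbf x(t).$$

The two terms are orthogonal, so

$$\|\mathbf r(t)\|^2\le\|\mathbf r(t-1)\|^2-\|(I-P_t)\mathbf r(t-1)\|^2+a^2.$$

Since $\mathbf r(0)=0$, summing gives $\sum_t\|(I-P_t)\mathbf r(t-1)\|^2\le Ta^2$. Consequently,

$$\|\mathbf x(0)\|^2-\|\tilde{\mathbf x}(T)\|^2=\sum_t\|(I-P_t)\tilde{\mathbf x}(t-1)\|^2\le4Ta^2.$$

As $\|\mathbf x(0)\|^2\ge2$, the self-adjoint map $\Psi$ has Rayleigh quotient at least $1-2Ta^2$ at $\mathbf x(0)$. ∎

### B. Refining a plan

Fix an integer $r\ge4$, and put

$$N=\lfloor\sqrt n/4\rfloor,\qquad K=N^r.$$

Assume that $n$ exceeds $5^r$ and a sufficiently large absolute constant. Then $n\le n^{r/2-1}\le K\le n^{r/2}$. In this subsection, $O(\cdot)$ hides only absolute constants.

A plan with $m<n$ leaves is *admissible* if

$$(3n-2m)I\preceq M\preceq3nI$$

and every leaf Hessian has the form $I+vv^T\preceq3K^4I$.

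**Lemma 4 (Refinement).** *Suppose that an admissible plan in $\mathbb R^d$ has $m$ leaves, $T$ moves and defect $a$. Put*

$$d'=d+r+3,\qquad m'=m+d+4+r(2N-1),$$

*and suppose that $d'\le\sqrt n$ and $m'<n$. Then there is an admissible plan in $\mathbb R^{d'}$ with $m'$ leaves, at most $n^2KT$ moves, and defect $n^4a/K$. The old leaves keep their initial positions.*

The new leaves will store the old imbalance and the old energy. Their Hessians do not depend on $a$ or on the old Hessians, so repeated refinement does not increase the condition number.

*Proof.* By scaling all positions, we may assume that $a=1$. The symbols $h,g,V$ refer to the old plan, and primes refer to the new one.

*Step 1: Subdivision.* Divide every old move into $K$ equal *short moves*. The imbalance is affine along a move. Together with (14), this gives

$$\|g\|\le1,\qquad|V-V(0)|\le2,\qquad\|\Delta h\|\le1/K,\qquad\|\Delta g\|\le2/K.$$

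At each configuration define $z\in[2,4]$ by

$$z^2=9-\|g\|^2-2\big(V-V(0)\big).\tag{15}$$

For a short move, put $\pi=\Delta h-\Delta g$ and $\rho=\bar g/\bar z$. Then $\|\pi\|\le3/K$ and $\|\rho\|\le1/2$. Equations (14) and (15) give $\bar z\,\Delta z=\bar g^T\pi$, that is,

$$\Delta z=\sum_{i=1}^d\rho_i\pi_i.\tag{16}$$

*Step 2: The new leaves.* Name the new coordinates $u,s,w_1,\dots,w_r,o$. Write $e_1,\dots,e_d,e_u,\dots,e_o$ for the coordinate vectors, and let $\mathbf 1=e_1+\dots+e_d$. Extend the old positions by zeros and the old leaf Hessians by the identity.

A new leaf has Hessian $I+vv^T$. At position $x$, its *charge* is $\xi=v^Tx$, so it contributes $x+\xi v$ to the imbalance. Each configuration of the subdivided old plan assigns a *home* to each new leaf, as follows.

| Leaf | $v$ | Home | Charge at home |
|---|---|---|---|
| $\mathsf A_i$ | $e_i+Ke_u$ | $h-g_ie_u/K$ | $h_i-g_i$ |
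| $\mathsf Z$ | $Ke_s$ | $h+ze_s/K$ | $z$ |
| $\mathsf A^\circ$ | $K^2e_u-\mathbf 1/K$ | $h+(\mathbf 1^Tg)e_u/K^3$ | $-\mathbf 1^T(h-g)/K$ |
| $\mathsf Z^\circ$ | $K^2e_s$ | $h-ze_s/K^3$ | $-z/K$ |
| $\mathsf R$ | $K(e_u+\sum_\nu e_{w_\nu})+e_o$ | $h$ | $0$ |
| $\mathsf D_{\nu,j}$ | $K(jN^{-\nu}e_s-e_{w_\nu})$ | $h$ | $0$ |

Here $1\le i\le d$, $1\le\nu\le r$, and $j$ is an integer with $-N<j<N$.

Let $\beta$ denote the part of a leaf's vector $v$ in the old coordinates, so that $\|\beta\|\le1$. Set

$$M'=\mathrm{diag}\Big(M-\sum_{\rm new}(I_d+\beta\beta^T),\ 3nI_{r+3}\Big).\tag{17}$$

These Hessians satisfy the admissibility conditions. The old block of the total Hessian is unchanged.

*Step 3: Home configurations.* Suppose that the cursor and the old leaves are in a configuration of the subdivided old plan, and that all new leaves are at home. By (17),

$$g'=g+\sum_{\rm new}(x-h)+\sum_{\rm new}(\xi v-\beta\beta^Th).$$

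The table shows that the last sum vanishes in the new coordinates. In the old coordinates it equals $-g-\mathbf 1\mathbf 1^Tg/K^2$. Hence

$$\|g'\|=O(n/K).\tag{18}$$

By (13), (17) and (15),

$$\begin{aligned}V'&=V+\frac12\sum_{\rm new}\Big(\|x-h\|^2+\big(v^T(x-h)\big)^2\Big)\\&=V+\tfrac12\|g\|^2+\tfrac12z^2+O(n/K^2)\\&=V(0)+\tfrac92+O(n/K^2).\end{aligned}\tag{19}$$

The new plan starts in the initial home configuration. It remains to join consecutive home configurations.

*Step 4: Replacing one short move.* Let the short move take the cursor from $h^-$ to $h^+$. First perform this move with its old set of leaves.

We then use two operations. To *carry* a new leaf, the cursor goes to it alone and then moves with it to a point where it has the same charge. To perform an *exchange* within a set of new leaves, we carry them one at a time to a point that realizes all their current charges. We then move them together to a point that realizes all their desired charges. Step 5 constructs these points.

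For $i=1,\dots,d$ in turn, truncate the signed base-$N$ expansion of $\rho_i$ to obtain

$$\hat\rho_i=\sum_{\nu=1}^rj_\nu N^{-\nu},\qquad|\hat\rho_i-\rho_i|\le1/K.$$

Call the $r+1$ leaves $\mathsf R,\mathsf D_{1,j_1},\dots,\mathsf D_{r,j_r}$ the *carriers*. Their vectors $v$ add up to

$$K(e_u+\hat\rho_ie_s)+e_o.\tag{20}$$

Perform the following two exchanges.

- **Loading**, among $\mathsf A_i$, $\mathsf Z$ and the carriers. Add $\pi_i$ to the charge of $\mathsf A_i$ and $\rho_i\pi_i$ to that of $\mathsf Z$. Change each carrier's charge from $0$ to $-\pi_i$.
- **Unloading**, among $\mathsf A^\circ$, $\mathsf Z^\circ$ and the carriers. Add $-\pi_i/K$ to the charge of $\mathsf A^\circ$ and $-\rho_i\pi_i/K$ to that of $\mathsf Z^\circ$. Return each carrier's charge to $0$.

By the definition of $\pi$ and by (16), after these $2d$ exchanges every new leaf has the charge of its next home. Carry every new leaf there, and return the cursor to $h^+$.

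Every new leaf has now taken part in a move. Since $d(r+3)\le n$, the replacement uses $O(n)$ moves.

*Step 5: The meeting points.* We claim that the initial and final points of every exchange exist and lie within $O(r/K)$ of $h^+$. Choose their old coordinates equal to $h^+$.

In a loading, the charges of $\mathsf A_i$ and $\mathsf Z$ determine $u$ and $s$. The partial sums in (16) are $O(1/K)$ by Cauchy–Schwarz, so

$$Ku=-\bar g_i+O(1/K),\qquad Ks=\bar z+O(1/K).$$

In an unloading, the charges of $\mathsf A^\circ$ and $\mathsf Z^\circ$ determine $u$ and $s$. They give $K^2u=O(\sqrt d/K)$ and $K^2s=O(1/K)$. Since $\rho_i\bar z=\bar g_i$, in both cases

$$u,s=O(1/K),\qquad Ku+\hat\rho_iKs=O(1/K).\tag{21}$$

Let $\xi\in\{0,-\pi_i\}$ be the common charge required of the carriers. The leaf $\mathsf D_{\nu,j_\nu}$ determines

$$w_\nu=j_\nu N^{-\nu}s-\xi/K=O(1/K).$$

Finally, $\mathsf R$ determines $o$. Adding the carriers' equations and using (20) and (21), we find

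$$o=(r+1)\xi-(Ku+\hat\rho_iKs)=O(r/K).$$

This proves the claim. The homes before and after the short move are also within $O(1/K)$ of $h^+$. Thus every move has length $O(r/K)=O(n/K)$.

*Step 6: The defect.* The move with the old leaves changes $g'$ by

$$\Delta g-\sum_{\rm new}(I_d+\beta\beta^T)\Delta h=O(n/K).$$

Any other move, with a set $S$ of new leaves, changes it by

$$(M'+|S|I)\Delta h'+\sum_{S}v\,\Delta\xi .$$

The first term is $O(n^2/K)$. The second vanishes when the cursor travels alone or carries a leaf. By (20), in a loading and an unloading it equals, respectively,

$$\pi_i\big(e_i+K(\rho_i-\hat\rho_i)e_s-e_o\big)\quad\text{and}\quad\pi_i\big(\mathbf 1/K^2-K(\rho_i-\hat\rho_i)e_s+e_o\big).$$

Both are $O(1/K)$.

Every configuration is $O(n)$ moves away from a home configuration. Hence (18) gives $\|g'\|=O(n^3/K)$ throughout. By (14), each move then changes $V'$ by $O(n^4/K^2)$. Together with (19), this gives $|V'-V'(0)|=O(n^5/K^2)$ throughout.

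The new plan therefore has $O(nKT)$ moves and defect $O(n^3/K)$. For large $n$, these are within the stated bounds. ∎

### C. Iterating the refinement

Let $\ell=\lfloor(p-1)/(r+3)\rfloor$. We will apply Lemma 4 a total of $\ell$ times, starting in dimension one. Since $p\le\sqrt n$, the applications add at most

$$\ell(p+2rN)\le p^2/4+p\sqrt n/2\le3n/4$$

leaves.

The initial plan has $M=3n$ and leaves with Hessian $1$. One leaf is at $1$ and one is at $-1$. We place enough further leaves at $0$ to make the final number of agents exactly $n$. The cursor starts at $0$ and visits $1$ and then $-1$. At each of these three points it makes a move of length zero with the leaves located there. This plan is admissible and has five moves and defect $3n$.

Refine it $\ell$ times. Fill any remaining coordinates with zero positions and identity Hessians. We obtain a plan in $\mathbb R^p$ for which Assumption 2 holds with $\mu=1$ and $L=3K^4$, and

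$$T\le5(n^2K)^\ell,\qquad 2Ta^2\le\sigma:=90n^2(n^{10}/K)^\ell.\tag{22}$$

By Lemma 3, $\Psi$ has an eigenvalue at least $1-\sigma$ on $\mathcal X$.

Let $\mathcal G_t$ be the graph joining the hub to $S_t$. A *pass* presents the graphs

$$\mathcal G_1,\dots,\mathcal G_T,\mathcal G_T,\dots,\mathcal G_1$$

in order, holding each for at least one round. Every pass contains all edges of the star, so it is a period.

Let $\mathcal L_t=\frac1n\mathrm{Lap}(\mathcal G_t)\otimes I_p$. Its kernel is the range of $P_t$. Its nonzero eigenvalues lie in $[1/n,1]$, since the nonzero Laplacian eigenvalues of a star lie in $[1,n]$.

*Proof of Theorem 2.* On $\mathcal G_t$, iteration (2) multiplies $\mathbf x$ by $F_t=I-\frac12\mathbf H^{-1}\mathcal L_t$. This map is self-adjoint for the $\mathbf H$-inner product, preserves $\mathcal X$, and fixes the range of $P_t$. Its other eigenvalues lie in $[\frac12,1-\frac1{2nL}]$. Holding each graph for $\tau=2n^2L$ rounds therefore gives

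$$\|F_t^\tau-P_t\|_{\mathbf H}\le e^{-n}.$$

The map of a whole pass is self-adjoint, because the pass is a palindrome. It differs from $\Psi$ by at most $2Te^{-n}$. This is at most $\sigma$, since $2T/\sigma\le K^{2\ell}\le n^p\le e^n$. The map thus has an eigenvector $\mathbf b\in\mathcal X$ with eigenvalue $\lambda\ge1-2\sigma$.

Use this $\mathbf b$ in (3) and repeat the pass forever. Then $\mathbf x^\star=0$ and $\mathbf x(0)=\mathbf b$. With $B=2T\tau$, we have $\mathbf x(jB)=\lambda^j\mathbf b$. Finally, (22) gives

$$\frac1{2\sigma}\ge n^{\ell(r/2-11)-3},\qquad B\le n^{\ell(r/2+2)+2r+3},\qquad L\le n^{2r+1}.$$

Choose $r$ so large that

$$\frac{r/2-11}{r+3}>\frac12-\varepsilon\qquad\text{and}\qquad\frac{r/2+2}{r+3}<\frac12+\varepsilon .$$

For a sufficiently large $C$ and $C\le p\le\sqrt n$, all earlier requirements on $n$ hold. Moreover, $2\sigma\le1/E$, $B\le n^{(1/2+\varepsilon)p}$ and $L\le n^C$. ∎

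### D. Extending the bound to other methods

From now on, $\mathbf b\in\mathcal X$ is an eigenvector of $\Psi$ with $\|\mathbf b\|_{\mathbf H}=1$ and eigenvalue $\lambda\ge1-\sigma$. Again $\mathbf x^\star=0$.

*Proof of Theorem 3(a).* Put $\hat{\mathbf x}(k)=\nabla f^*(\mathbf y(k))=\mathbf b+\mathbf H^{-1}\mathbf y(k)$. While $\mathcal G_t$ is held, (S1) keeps $P_t\hat{\mathbf x}$ constant. By (S2), holding it long enough brings both $\mathbf x$ and $\hat{\mathbf x}$ arbitrarily close to that constant.

Projections do not amplify errors. We can therefore time the pass beginning at $k_j$ so that both $\mathbf x(k_{j+1})$ and $\hat{\mathbf x}(k_{j+1})$ lie within $2^{-j-2}\lambda^{j+1}$ of $\Psi\hat{\mathbf x}(k_j)$ in the $\mathbf H$-norm. Since $\Psi$ is self-adjoint, induction gives, for $j\ge1$,

$$\mathbf b^T\mathbf H\mathbf x(k_j)\ge\lambda^j\Big(1-\sum_{i=0}^{j-1}2^{-i-2}\Big)\ge\tfrac12\lambda^j,$$

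and the same bound for $\hat{\mathbf x}(k_j)$. The claim follows by Cauchy–Schwarz. ∎

For part (b), write $\mathcal L=\mathcal L_t$ and $\mathcal W=I-\mathcal L$. PANDA starts from $\mathbf x(0)=\mathbf z(0)=0$ and iterates

$$\mathbf x^+=\nabla f^*(\mathbf y),\qquad\mathbf z^+=\mathcal W\mathbf z+\mathbf x^+-\mathbf x,\qquad\mathbf y^+=\mathbf y-c(\mathbf x^+-\mathbf z^+).$$

Put $\mathbf e=\mathbf x-\mathbf z$. After the first round, $(\mathbf x,\mathbf e)=(\mathbf b,0)$. From then on,

$$\mathbf x^+=\mathbf x-c\mathbf H^{-1}\mathbf e,\qquad\mathbf e^+=\mathbf e+\mathcal L(\mathbf x-\mathbf e).\tag{23}$$

DIGing, with gradient tracker $\mathbf e$, starts from $(\mathbf b,0)$ and iterates

$$\mathbf x^+=\mathcal W\mathbf x-\alpha\mathbf e,\qquad\mathbf e^+=\mathcal W\mathbf e+\mathbf H(\mathbf x^+-\mathbf x).\tag{24}$$

**Lemma 5 (One fixed graph).** *Let $F$ be the map (23) or (24), with a step-size as in Theorem 3(b). Then $\|F^\tau\|$ grows at most polynomially in $\tau$. Moreover, $F^\tau(\mathbf x,0)\to(P_t\mathbf x,0)$ geometrically for every $\mathbf x$.*

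*Proof.* Let $(\mathbf x,\mathbf e)$ be a complex eigenvector with eigenvalue $\zeta\ne1$.

For (23), $\mathbf e$ is nonzero and lies in the range of $\mathcal L$. Normalize $\|\mathbf e\|=1$. Eliminating $\mathbf x$ and multiplying by $\mathbf e^*\mathcal L^\dagger$ gives

$$(\zeta-1)^2+\frac{\zeta-1+q}{m}=0,\qquad m=\mathbf e^*\mathcal L^\dagger\mathbf e\ge1,\qquad q=c\,\mathbf e^*\mathbf H^{-1}\mathbf e\in(0,1).$$

For (24), $\mathbf x$ is nonzero. Normalize $\|\mathbf x\|=1$. Eliminating $\mathbf e$ and multiplying by $\mathbf x^*$ gives

$$\zeta^2-2\zeta\,\mathbf x^*\mathcal W\mathbf x+\|\mathcal W\mathbf x\|^2+q(\zeta-1)=0,\qquad q=\alpha\,\mathbf x^*\mathbf H\mathbf x\in(0,\tfrac12).$$

Recall that $0\preceq\mathcal W\preceq I$. Each of these real monic quadratics has constant term in $(-1,1)$, is nonnegative at $1$, and is positive at $-1$. Its roots other than $1$ therefore lie in the open unit disc. Thus $|\zeta|<1$, which proves polynomial growth.

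In both cases, the fixed vectors are exactly the vectors $(\mathbf x,0)$ with $\mathcal L\mathbf x=0$. Define

$$\mathcal N=\{\mathbf H\mathbf x,\ \mathbf e\in\operatorname{range}\mathcal L\}\ \text{ for (23)},\qquad\mathcal N=\{\mathbf H\mathbf x-\mathbf e\in\operatorname{range}\mathcal L\}\ \text{ for (24)}.$$

This subspace is invariant. A fixed vector in it satisfies $\mathbf x^*\mathbf H\mathbf x=0$, so it is zero. Hence $F^\tau\to0$ geometrically on $\mathcal N$. Finally, $((I-P_t)\mathbf x,0)\in\mathcal N$, while $(P_t\mathbf x,0)$ is fixed. ∎

*Proof of Theorem 3(b).* Repeat the pass forever, holding each graph for $\tau$ rounds, so that $B=2T\tau$. For PANDA, shift this periodic sequence by one round. Let $\phi_j$ be the value of $\mathbf b^T\mathbf H\mathbf x$ after $j$ passes.

By Lemma 5, each held graph introduces an error that is exponentially small in $\tau$, and it amplifies earlier errors at most polynomially. Thus, for each fixed $j$, we have $\phi_j\to\lambda^j$ as $\tau\to\infty$.

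The sequence $(\phi_j)$ obeys a linear recurrence. Its monic minimal polynomial $Q(\zeta)=\sum_jQ_j\zeta^j$ has degree at most $2np$. The largest modulus of its roots is $\limsup_j|\phi_j|^{1/j}$.

Suppose that this modulus is at most $1-2\sigma$ for arbitrarily large $\tau$. For those $\tau$, we have $|Q_j|\le4^{np}$ and $|Q(\lambda)|\ge\sigma^{2np}$. But $\sum_jQ_j\phi_j=0$, so

$$Q(\lambda)=\sum_jQ_j(\lambda^j-\phi_j)\longrightarrow0,$$

a contradiction. For large $\tau$, therefore, $\limsup_j|\phi_j|^{1/j}>1-2\sigma\ge1-1/E$. ∎

## V. Consequences

**The dimension.** On the instance of Theorem 2, the dual gap after $j$ periods is $\lambda^{2j}$ times its initial value. Halving it takes $\Omega(E)$ periods. Theorem 1 gives $n^{O(p)}$ periods for every quadratic instance with $\kappa\le n^C$, weights (5) and $c=\mu/2$. This establishes the worst case $n^{\Theta(p)}$.

At $p=\lfloor\sqrt n\rfloor$, the lower bound is $\exp(\Omega(\sqrt n\log n))$. Since $\kappa\le n^C$, it also shows that the exponent $2\kappa+5$ in Theorem 1 cannot be replaced by $\kappa^{o(1)}$.

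**The period length.** If every block of $B$ rounds is a period, Theorem 1 halves the dual gap in $O(\kappa n^4B^2)$ rounds, for weights (5) and $c=\mu/2$. Suppose that a bound of $B^\beta\,\mathrm{poly}(n,\kappa,p)$ held for some $\beta\in[1,2)$. Theorem 2 would then give

$$n^{(1/2-\varepsilon)p}\le n^{(\beta-1)(1/2+\varepsilon)p+O_\varepsilon(1)}.$$

This is false for small $\varepsilon$ and large $p$. The quadratic dependence on $B$ that comes from the estimates of [6], [7] is therefore optimal among bounds polynomial in the other parameters. By contrast, averaging is linear in $B$ without knowing $B$ [2], and optimization is linear in $B$ when $B$ is known [10].

**The rate of PANDA.** In Theorem 3(b), group $4n^3$ passes into one window. By [2], the mixing matrices of any window of this length contract disagreement by a factor $\delta\le1/2$. For $c=\mu/(10\kappa^{3/2})$, Theorem 1 of the October 2018 version of [1] asserts an asymptotic contraction of $\sqrt{1-c/(2L)}$ per window. Our lower bound is $1-4n^3/E$, which is larger once $p$ is large.

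That stated rate therefore cannot hold for every window length. The last lemma of its proof bounds $(1-\lambda^B)/(1-\lambda)$ by $1$, which is valid only for $B=1$. Our result does not contradict R-linear convergence of PANDA with a step-size chosen as a function of $B$.

## VI. Conclusion

For vector variables, joint connectivity is a much weaker guarantee than it is for scalars. Dual decomposition still makes progress in every period, by an amount that is inverse-polynomial in $n$ when the condition number, or the dimension of a quadratic problem, is fixed. In the worst case this progress is exponentially small in the dimension, already on a star. The same lower bound holds for every settling protocol.

These are asymptotic worst-case results: the constant $C$ is large, and the hard periods are exponentially long. Two questions remain open. One is whether the bound $(n\kappa)^{O(p)}$ extends beyond quadratic objectives. The other is the true exponent of $n$ when $\kappa$ is held fixed.
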